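# Inverse-Square Accuracy of Finite-Memory Formulations of Min–Max MPC Under Stabilizability, Strict Feasibility and Strong Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Closed-loop min–max model predictive control (MPC) of a polytopic system with $n_f$ vertices and horizon $N$ is known to be a convex program on a tree with $n_f^N$ leaves. We embed this program in a family of convex programs with at most $(N+1)n_f^H$ nodes, where $H$ is a memory length. Every feasible point yields a robustly feasible policy. For linearly stabilizable, strictly feasible problems with compact constraints and a positive definite state weight, and for $H$ above a fixed threshold, the loss per stage is $O(1/H^2)$. Constant and threshold depend only on the quantities in these assumptions, not otherwise on $N$, $n_f$ or the dimensions. Thus $Nn_f^{O(1/\sqrt\varepsilon)}$ nodes give accuracy $\varepsilon$ per stage. The rate is sharp already for one state and linear constraints. Under the exponential time hypothesis, no algorithm improves the order of the exponent $1/\sqrt\varepsilon$ if second-order cone constraints are allowed. For unconstrained stabilizable systems and input constrained robustly stable systems, with quadratic costs and positive definite state weight, a quadratically constrained quadratic program (QCQP) on the same graph has relative error $O(1/H^2)$.**

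***Index Terms*—Approximation, convex programming, finite memory, model predictive control (MPC), robustness.**

## I. Introduction

A robust predictive controller optimizes against the worst behaviour that its model permits, an idea going back to Witsenhausen [2]. Its least conservative version is the closed-loop one, in which future controls may react to past uncertainty [3]. Scokaert and Mayne [4] and Kerrigan and Maciejowski [5] treated additive disturbances by enumerating extreme scenarios. Diehl [1, Theorem 4.2] proved that, for any polytopic system with convex costs and constraints, the closed-loop problem is a convex program on the tree of vertex scenarios. For quadratic costs and linear constraints it is a QCQP. Its size is exponential in the horizon.

Later work avoids this growth in two ways. The first is to restrict the policy, for example to affine disturbance feedback [6], to tubes [7], or to a short tree followed by tubes [8], [9]. We know of no a priori rate at which these formulations approach the min–max value uniformly in the horizon. The second is to approximate the cost-to-go, as in robust dual dynamic programming [10]. Zhang and Sun [11] obtain complexity bounds of this kind that are linear in the horizon, but exponential in the state dimension.

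Closest to our formulation are the constant depth decision rules of Guigues, Juditsky and Nemirovski [12], which are built from functions of a few consecutive uncertainties. Their results concern tractability, and we use their way of bounding the worst case by a recursion over such windows. The underlying De Bruijn graphs also appear in stability analysis [13]. Ninite *et al.* [14] use them to bound the optimal cost of unconstrained switched systems. They give accuracy guarantees for autonomous systems and leave the controlled case of their hierarchy open.

In this note, we merge all scenarios that agree in their last $H$ vertices and attach a tube cross section, as in [7], to each node. For $H\ge N$ the value is that of the tree program of [1]. For $H<N$ the program is an approximation, and our main result, Theorem 4.4, bounds its loss by $O(N/H^2)$. It needs stabilizability, compact constraints, strict feasibility, strong convexity in the state, and $H$ above a threshold independent of $N$. To our knowledge, this is the first formulation of the problem with arbitrarily small guaranteed loss per stage whose size is polynomial in both horizon and dimension, for fixed accuracy and fixed constants in the assumptions.

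The difficulty lies in the hard constraints. Forgetting the past within $H$ steps perturbs the dynamics by order $1/H$, and a constant back-off from the constraints would cost order $1/H$ per stage. We use a back-off that varies along each scenario, and show that each increase pays for itself. The squared sine weights in our proofs are borrowed from the localization of quadratic forms [15, Ch. 3], and one step is modelled on Ekeland's principle [16].

## II. Min–Max MPC Problem and Assumptions

We regard the system $x_{k+1}=f_k(x_k,u_k)$ with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$ and

$$f_k\in\mathsf F=\mathbf{conv}\{f^1,\dots,f^{n_f}\},\qquad f^\nu(x,u)=A_\nu x+B_\nu u+c_\nu .$$

The constraints are $(x_k,u_k)\in\mathsf L$ and $x_N\in\mathsf X_N$, with closed convex sets $\mathsf L,\mathsf X_N$. The stage cost $L$ and terminal cost $V_N$ are given by finite, nonnegative convex functions, which we redefine to be $+\infty$ outside these sets. The main example is

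$$L(x,u)=x^TQx+u^TRu,\qquad V_N(x)=x^TQ_Nx,\qquad Q,R,Q_N\succeq0. \tag{1}$$

The closed-loop problem is to minimize, over feedback policies, the worst case of $\sum_{k<N}L(x_k,u_k)+V_N(x_N)$. Its value is $V_0(x_0)$, where

$$V_k(x)=\inf_u\Big\{L(x,u)+\sup_{f\in\mathsf F}V_{k+1}(f(x,u))\Big\},\qquad \mathsf X_k=\{x\mid V_k(x)<\infty\}. \tag{2}$$

A *scenario* is a sequence $(\nu_1,\dots,\nu_N)$ of vertex indices, with $\nu_{k+1}$ acting between stages $k$ and $k+1$. A *tree solution* assigns a state, and for $k<N$ a control, to each $(\nu_1,\dots,\nu_k)$, starting from $x_0$ and obeying dynamics and constraints. We use two facts from [1, Lemma 4.1, Theorem 4.2]:

- Each $V_k$ is convex, and the supremum in (2) may be restricted to the vertices.
- $V_0(x_0)$ is the infimum, over tree solutions, of the largest cost of a scenario.

Fix a norm $\|\cdot\|$ on $\mathbb R^{n_x}$ and a matrix $K$, and put $\rho=\max_\nu\|A_\nu+B_\nu K\|$ in the induced norm. The error bound uses the following assumptions.

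- **(A1)** *Stabilizability:* $\rho<1$.
- **(A2)** *Compactness:* $\mathsf L$ and $\mathsf X_N$ are compact. The states occurring in them form a set of diameter at most $D$. On these sets, $L$ and $V_N$ are at most $M>0$.
- **(A3)** *Strict feasibility:* For some $\delta>0$ there is a tree solution $(\bar x,\bar u)$ with $(\bar x_k+e,\bar u_k+Ke)\in\mathsf L$ and $\bar x_N+e\in\mathsf X_N$ in every scenario, whenever $\|e\|\le\delta$.
- **(A4)** *Strong convexity in the state:* $L(x,u)-x^TQx$ is convex for some $Q$ with $x^TQx\ge\mu\|x\|^2$, $\mu>0$.

For the costs (1), assumption (A4) holds if $Q\succ0$. The feedback $u=Kx$ need not satisfy the constraints. The solution in (A3) need not be known and may depend on the whole past.

## III. Scenario Graph Formulation of the Problem

Fix an integer $H\ge0$. At stage $k$, the scenario graph has one node for each possible value of the last $\min(k,H)$ vertex indices. The root is denoted by $0$. If node $j$ has stage $k(j)<N$, its successor $j\nu$ is obtained by appending $\nu$ and keeping at most the last $H$ indices. There are at most $(N+1)n_f^H$ nodes, and paths from the root to stage $N$ correspond to scenarios.

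Node $j$ carries a ball with center $z_j$ and radius $r_j\ge0$, a control $u_j$, and a cost bound $v_j$. Define the convex functions

$$\hat L(z,u,r)=\sup_{\|e\|\le1}L(z+re,u+rKe),\qquad \hat V_N(z,r)=\sup_{\|e\|\le1}V_N(z+re).$$

They are finite only if the whole ball satisfies the constraints. The scenario graph formulation is the convex program

$$\begin{aligned}
V^H(x_0)=\inf\ &v_0\\
\text{subject to }\ &z_0=x_0,\\
&\|f^\nu(z_j,u_j)-z_{j\nu}\|+\rho r_j\le r_{j\nu}&&k(j)<N,\ \text{all }\nu,\\
&\hat L(z_j,u_j,r_j)+v_{j\nu}\le v_j&&k(j)<N,\ \text{all }\nu,\\
&\hat V_N(z_j,r_j)\le v_j&&k(j)=N.
\end{aligned}\tag{3}$$

A feasible point defines a state feedback. At stage $k$, let $U_k(x)$ be the least value of $\sum_j\alpha_jv_j$ over all representations $x=\sum_j\alpha_j(z_j+e_j)$, with convex weights $\alpha_j$ on the nodes of that stage and $\|e_j\|\le r_j$. This is a convex problem in $\alpha_j$ and $\alpha_je_j$. For a minimizer, apply $u=\sum_j\alpha_j(u_j+Ke_j)$.

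By the norm constraint, $f^\nu(z_j+e_j,u_j+Ke_j)$ lies in the ball of node $j\nu$. For any convex combination $f=\sum_\nu\pi_\nu f^\nu$, it follows that

$$L(x,u)+U_{k+1}(f(x,u))\le\sum_{j,\nu}\alpha_j\pi_\nu\big(\hat L(z_j,u_j,r_j)+v_{j\nu}\big)\le U_k(x).$$

Moreover, $U_0(x_0)\le v_0$ and $V_N\le U_N$. Finally, for $H\ge N$ the graph is the full tree, and every tree solution gives a feasible point with $r=0$. This proves the following lemma, which needs none of (A1)–(A4).

*Lemma 3.1 (Safety and exactness):* Every feasible point of (3) yields a policy that satisfies the constraints for all realizations in $\mathsf F^N$ and has worst-case cost at most $v_0$. Hence $V_0(x_0)\le V^H(x_0)$, with equality for $H\ge N$.

## IV. Accuracy of the Scenario Graph Formulation

Assume (A1)–(A4). We construct a feasible point of (3) with cost close to $V_0(x_0)$. The construction serves only the proof and never has to be computed. Put

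$$\eta=\frac{(1-\rho)\delta}{10D},\qquad m=\lfloor H/8\rfloor,\qquad h=4m,\qquad\gamma=\frac{\pi}{2m},$$

and suppose that $H\ge4/\eta$. Since $2\delta\le D$, we have $\eta\le1/20$. Consequently $m\ge H/9$, $h\ge1/\eta$ and $\gamma^2\le200/H^2$.

The horizon is divided into *blocks* of $h$ steps. We say that a scenario dependent quantity at stage $k$ *has memory $H$* if it is a function of the current node.

**Absorbing errors in the dynamics.** Suppose that we are given states $y_k$, controls $p_k$ and *reserves* $\theta_k\in[0,1]$, all with memory $H$. Let $y_0=x_0$, $(y_k,p_k)\in\mathsf L$ and $y_N\in\mathsf X_N$, and suppose that in every scenario

$$|\theta_{k+1}-\theta_k|\le5\eta\theta_k,\qquad(1-\theta_k)\,\|y_{k+1}-f^{\nu_{k+1}}(y_k,p_k)\|\le\eta D\theta_k. \tag{4}$$

Write $\ell_k=L(y_k,p_k)$ for $k<N$ and $\ell_N=V_N(y_N)$.

We first give the strictly feasible solution a finite memory. For $k\ge ih$, let $(\bar x^i_k,\bar u^i_k)$ be its value at $(1,\dots,1,\nu_{ih+1},\dots,\nu_k)$, and let superscript $-1$ mean the same as $0$. For $k=ih+l$ with $0\le l\le h$, put

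$$(s_k,q_k)=(1-l/h)(\bar x^{i-1}_k,\bar u_k^{i-1})+(l/h)(\bar x^i_k,\bar u^i_k).$$

The definitions agree at block boundaries. This pair has memory $H$ because $2h\le H$, and it retains the margin (A3) by convexity. Also $s_0=x_0$ and

$$\|s_{k+1}-f^{\nu_{k+1}}(s_k,q_k)\|\le D/h\le\eta D.$$

Now define the node variables by

$$(z_k,u_k)=(1-\theta_k)(y_k,p_k)+\theta_k(s_k,q_k),\qquad r_k=\delta\theta_k.$$

With $f=f^{\nu_{k+1}}$, the difference $f(z_k,u_k)-z_{k+1}$ equals

$$(1-\theta_k)\big(f(y_k,p_k)-y_{k+1}\big)+\theta_k\big(f(s_k,q_k)-s_{k+1}\big)+(\theta_{k+1}-\theta_k)(y_{k+1}-s_{k+1}).$$

Its norm is at most $7\eta D\theta_k$. On the other hand,

$$r_{k+1}-\rho r_k\ge(1-\rho-5\eta)\delta\theta_k\ge7.5\,\eta D\theta_k .$$

So the norm constraints of (3) hold. For $\|e\|\le1$ we have

$$(z_k+r_ke,\ u_k+r_kKe)=(1-\theta_k)(y_k,p_k)+\theta_k(s_k+\delta e,\ q_k+\delta Ke),$$

and the last pair lies in $\mathsf L$. Hence

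$$\hat L(z_k,u_k,r_k)\le(1-\theta_k)\ell_k+M\theta_k, \tag{5}$$

and likewise at stage $N$. Taking for $v_j$ the largest cost of a path from $j$ to stage $N$, we obtain the next lemma.

*Lemma 4.1 (Price of the reserve):* For any $y_k,p_k,\theta_k$ as above, $V^H(x_0)$ is at most the maximum over scenarios of $\sum_{k=0}^N\big((1-\theta_k)\ell_k+M\theta_k\big)$.

**A nearly optimal trajectory with finite memory.** Define the base level

$$\beta=\gamma^2\max\Big\{\frac{20}{\eta^3},\ \frac{960M}{\mu\eta^2D^2}\Big\}. \tag{6}$$

We will show that

$$V^H(x_0)\le V_0(x_0)+16M\beta N. \tag{7}$$

If $\beta>1$, this follows from Lemma 4.1 with $(y,p)=(s,q)$ and $\theta\equiv1$. So let $\beta\le1$.

By (A2) and induction in (2), each $V_k$ is lower semicontinuous, $\mathsf X_k$ is compact, and the infimum in (2) is attained on $\mathsf X_k$. Fix a minimizer $\kappa_k(x)$. Also fix points $\hat x_k\in\mathsf X_k$, namely the states $\bar x_k$ in the scenario $(1,\dots,1)$.

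Along each scenario we maintain an *old* state $\xi_k\in\mathsf X_k$, a *young* state $\zeta_k\in\mathsf X_k$, a phase $n_k\in\{0,\dots,m\}$, and two counters $a_k,b_k$. The young state has weight $w_k=\sin^2(n_k\gamma)$, and we put

$$(y_k,p_k)=(1-w_k)\big(\xi_k,\kappa_k(\xi_k)\big)+w_k\big(\zeta_k,\kappa_k(\zeta_k)\big),$$

omitting the controls at $k=N$. Initially $\xi_0=\zeta_0=x_0$, $n_0=0$ and $a_0=b_0=\beta$.

Step $k$ leads from stage $k$ to stage $k+1$. Call it *active* if $(k\bmod h)<3m$ and $k<N-1$. With $f=f^{\nu_{k+1}}$ and $\Lambda=10M/(\eta D)$, it consists of four operations.

1. Put $\xi_{k+1}=f(\xi_k,\kappa_k(\xi_k))$ and $\zeta'=f(\zeta_k,\kappa_k(\zeta_k))$.
2. In an inactive step, put $\zeta_{k+1}=\zeta'$. In an active step, let $\zeta_{k+1}$ minimize
$$V_{k+1}(x)+\Lambda\|x-\zeta'\|\quad\text{subject to}\quad\|x-\zeta'\|\le\eta Da_k,$$
with ties broken by a rule depending only on $k,\zeta',a_k$. An *$a$-alarm* occurs if this constraint holds with equality.
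3. If the step is active and $n_k<m$, put $\Delta_k=\sin^2((n_k+1)\gamma)-w_k$. A *$b$-alarm* occurs if
$$\Delta_k\|\zeta_{k+1}-\xi_{k+1}\|>\eta Db_k.$$
If neither alarm occurs in such a step, set $n_{k+1}=n_k+1$ and call this a *transfer*. In all other cases $n_{k+1}=n_k$.
4. A counter whose alarm occurred is multiplied by $(1-\eta)^{-3}$. Any other counter is multiplied by $1-\eta$, and is raised to $\beta$ if it has fallen below $\beta$.

On reaching a stage $k$ that is a positive multiple of $h$, we *rename*: the young state becomes the old one, the new young state is $\hat x_k$, and the phase is reset to $0$.

We check that each complete block ends with phase $m$ and both counters equal to $\beta$. Since distances in $\mathsf X_{k+1}$ are at most $D$, an alarm can occur only when its counter is at most $1/\eta$. As $(1-\eta)^{-3}\le1+4\eta$, both counters stay in $[\beta,2/\eta]$. By (6),

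$$\beta(1-\eta)^{-m}\ge\beta e^{\eta m}\ge\beta(\eta m)^2\ge5\pi^2/\eta\ge2/\eta. \tag{8}$$

Suppose that a counter starts a block at $\beta$ and has $t$ alarms in the $3m$ active steps. It then has value at least $\beta(1-\eta)^{3m-4t}$, so (8) gives $t\le m$. Thus at least $m$ active steps have neither alarm, and the phase reaches $m$. By (8) again, the $m$ inactive steps return both counters to $\beta$. The claim follows by induction over blocks.

In particular, renaming takes place when the young state has weight one, so it does not change $(y_k,p_k)$. Note also that $(\zeta_k,a_k)$ evolves independently of $\xi_k,n_k,b_k$. It therefore depends only on the vertices of the current block. The old state, and with it $n_k$ and $b_k$, depends only on the vertices of the current and the previous block. Since $2h\le H$, we have shown the following.

*Lemma 4.2 (Finite memory):* All constructed quantities have memory $H$. Immediately before each renaming, $w_k=1$ and $a_k=b_k=\beta$.

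**The reserve.** Fix a scenario and define

$$T_k=w_ka_k+(1-w_k)\beta+b_k,\qquad\theta_k=\min\{1,T_k\}.$$

Renaming does not change $T_k$. In one-step estimates we may therefore read all quantities with index $k+1$ before renaming. By operations 2 and 3,

$$y_{k+1}-f(y_k,p_k)=w_k(\zeta_{k+1}-\zeta')+(w_{k+1}-w_k)(\zeta_{k+1}-\xi_{k+1})$$

has norm at most $\eta D(w_ka_k+b_k)\le\eta DT_k$. This proves the second condition in (4), which is trivial if $T_k\ge1$.

Next, whenever $\Delta_k$ is defined,

$$\Delta_k=\sin\gamma\,\sin((2n_k+1)\gamma)\le2\gamma\sqrt{w_k(1-w_k)}+\gamma^2\le\frac\eta4w_k+\frac{5\gamma^2}{\eta}. \tag{9}$$

Using $a_{k+1}\le\min\{2a_k,2/\eta\}$ and (6), we get in every step

$$0\le(w_{k+1}-w_k)(a_{k+1}-\beta)\le\frac\eta2w_ka_k+\frac{10\gamma^2}{\eta^2}\le\frac\eta2T_k.$$

This bounds the last term in

$$T_{k+1}-T_k=w_k(a_{k+1}-a_k)+(b_{k+1}-b_k)+(w_{k+1}-w_k)(a_{k+1}-\beta). \tag{10}$$

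Each counter changes by at most $4\eta$ times its value. Hence $|T_{k+1}-T_k|\le5\eta T_k$. Truncation at $1$ preserves this bound, which gives the first condition in (4).

Let $I^a_k,I^b_k\in\{0,1\}$ indicate the alarms in step $k$, and put

$$Z_a=\sum_kw_ka_kI^a_k,\qquad Z_b=\sum_kb_kI^b_k.$$

Operation 4 implies

$$b_{k+1}-b_k\le-\eta b_k+\eta\beta+5\eta b_kI^b_k,$$

and the same inequality for $a$. Inserting both into (10) gives

$$T_{k+1}-T_k\le-\frac\eta2T_k+2\eta\beta+5\eta\big(w_ka_kI^a_k+b_kI^b_k\big).$$

We sum the last two inequalities over $k<N$ and use $b_N\ge b_0$ and $T_N\ge T_0=2\beta$. The result is the following lemma.

*Lemma 4.3 (The reserve is controlled by the alarms):* The construction satisfies (4), and in every scenario

$$\sum_{k<N}b_k\le\beta N+5Z_b,\qquad\sum_{k\le N}\theta_k\le6\beta N+10(Z_a+Z_b). \tag{11}$$

**The cost.** It remains to show that the alarms are paid for. Define

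$$\Phi_k=(1-w_k)V_k(\xi_k)+w_kV_k(\zeta_k),\qquad G_k=\mu w_k(1-w_k)\|\zeta_k-\xi_k\|^2.$$

Neither quantity is changed by renaming. By (A4) and (2),

$$\ell_k+(1-w_k)V_{k+1}(\xi_{k+1})+w_kV_{k+1}(\zeta')\le\Phi_k-G_k.$$

Comparing the minimizer in operation 2 with the candidate $\zeta'$ gives

$$V_{k+1}(\zeta_{k+1})\le V_{k+1}(\zeta')-10Ma_kI^a_k.$$

In a transfer there is no $a$-alarm, so $\zeta_{k+1}$ lies in the interior of the ball. It is then a global minimizer of the convex function $V_{k+1}+\Lambda\|\cdot-\zeta'\|$. The triangle inequality and the absence of a $b$-alarm yield

$$\Delta_k\big(V_{k+1}(\zeta_{k+1})-V_{k+1}(\xi_{k+1})\big)\le\Lambda\Delta_k\|\zeta_{k+1}-\xi_{k+1}\|\le10Mb_k.$$

Together, these three inequalities show that in every step

$$\ell_k+\Phi_{k+1}\le\Phi_k-G_k-10Mw_ka_kI^a_k+10Mb_k.$$

We sum over $k$, use $\Phi_0=V_0(x_0)$ and $\ell_N\le\Phi_N$, and apply (11). The terms in $Z_a$ cancel, leaving

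$$\sum_{k=0}^N(\ell_k+M\theta_k)\le V_0(x_0)+16M\beta N+60MZ_b-\sum_{k<N}G_k. \tag{12}$$

Finally, consider a $b$-alarm in step $k$. Then $k+1<N$ and $w_{k+1}=w_k$. By (9),

$$\eta Db_k<2\gamma\sqrt{G_{k+1}/\mu}+\gamma^2D.$$

By (6), $\gamma^2\le\eta\beta/2\le\eta b_k/2$. Using $b_k\ge\beta$ and (6) once more,

$$G_{k+1}\ge\frac{\mu\eta^2D^2b_k^2}{16\gamma^2}\ge60Mb_k.$$

Hence $\sum_{k<N}G_k\ge60MZ_b$. Now (12) and Lemma 4.1 prove (7). With $\gamma^2\le200/H^2$ and Lemma 3.1, we arrive at the main result.

*Theorem 4.4 (Min–max MPC as a convex program of size linear in the horizon):* The convex program (3) has at most $(N+1)n_f^H(n_x+n_u+2)$ variables. Each feasible point yields a robustly feasible policy with worst-case cost at most $v_0$, and $V^H(x_0)=V_0(x_0)$ for $H\ge N$. If (A1)–(A4) hold, $\eta=(1-\rho)\delta/(10D)$ and $H\ge4/\eta$, then (3) is feasible and

$$0\le V^H(x_0)-V_0(x_0)\le C\Big(\frac{M}{\eta^3}+\frac{M^2}{\mu\eta^2D^2}\Big)\frac{N}{H^2}, \tag{13}$$

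where $C$ is an absolute constant.

For fixed $\rho,\delta,D,M,\mu$, a loss of $\varepsilon N$ thus requires only $H=O(1/\sqrt\varepsilon)$ as $\varepsilon\to0$. The proof gives $C=4\cdot10^6$, so (13) establishes a rate and is not a practical rule for choosing $H$.

## V. Explicit Programs for Quadratic Costs

In this section the costs are given by (1).

**A cone program.** Let $\mathsf L=\{(x,u)\mid Fx+Gu\le g\}$ and $\mathsf X_N$ be polytopes. Then $\hat L(z,u,r)$ is finite exactly if, for every row $l$,

$$F_lz+G_lu+r\,\|F_l+G_lK\|_*\le g_l,$$

where $\|\cdot\|_*$ is the dual norm. The terminal constraints are tightened in the same way.

Choose $\lambda$ such that $L(x+e,u+Ke)\le L(x,u)+\lambda\|e\|$ whenever both arguments lie in $\mathsf L$, and likewise for $V_N$. Impose the tightened inequalities in (3), and replace $\hat L,\hat V_N$ by their upper bounds $L+\lambda r$ and $V_N+\lambda r$. The result is a second-order cone program for an ellipsoidal norm, and a QCQP for a polyhedral norm. Lemma 3.1 is unaffected, and (5) acquires the extra term $\lambda\delta\theta_k$. So Theorem 4.4 holds for this program with $M+\lambda\delta$ in place of $M$.

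**A QCQP with a relative error bound.** We now drop the radii and penalize errors in the dynamics with the weight

$$\omega=(H+1)^2/\pi^2.$$

Write $|d|_Q^2=d^TQd$, use only the nodes of stages $k<N$, and define

$$\begin{aligned}
W^H(x_0)=\inf\ &v_0\\
\text{subject to }\ &z_0=x_0,\quad(z_j,u_j)\in\mathsf L,\\
&L(z_j,u_j)+\omega|f^\nu(z_j,u_j)-z_{j\nu}|_Q^2+v_{j\nu}\le v_j&&k(j)<N-1,\\
&f^\nu(z_j,u_j)\in\mathsf X_N,\quad L(z_j,u_j)+V_N(f^\nu(z_j,u_j))\le v_j&&k(j)=N-1,
\end{aligned}\tag{14}$$

where $\nu$ runs over all vertices. For polyhedral constraint sets this is a QCQP. For given $(z,u)$, the best $v_0$ is the maximum over scenarios of the penalized path cost $J(z,u)$, which is convex in $(z,u)$.

We first prove $W^H(x_0)\le V_0(x_0)$. Take any tree solution, with largest scenario cost $\bar V$. Restrict each $(z_j,u_j)$ to the convex hull of its state–control pairs at stage $k(j)$. This defines a compact convex set $\mathcal Z$ on which the initial, stage and terminal constraints of (14) hold. The minimax theorem [17] gives

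$$\min_{\mathcal Z}\max_{\text{scenarios}}J=\max_P\min_{\mathcal Z}\mathbb E_PJ,$$

where $P$ ranges over probability distributions on scenarios. By continuity, it suffices to find a point of $\mathcal Z$ with $\mathbb E_PJ\le\bar V$ for each $P$ of full support.

Put $\varphi=\pi/(2H+2)$, so that $\omega=1/(4\varphi^2)$. Define $S_{-1}=1$ and

$$S_j=\cos^2(j\varphi),\qquad t_j=S_j/S_{j-1},\qquad j=0,\dots,H+1.$$

The $t_j$ decrease from $1$ to $0$, since $\sqrt{t_j}=\cos\varphi-\sin\varphi\tan((j-1)\varphi)$ for $j\ge1$. Take independent random variables $\tau_k\in\{0,\dots,H\}$ with $\Pr(\tau_k\ge j)=t_j$. Define window lengths by $m_0=0$ and $m_{k+1}=\min\{m_k+1,\tau_{k+1}\}$. Induction gives $\Pr(m_k\ge j)\le S_j$.

Generate a fictitious scenario $\nu'$ as follows. Given the past and $m_k$, draw $\nu'_{k+1}$ from the conditional law under $P$ of the vertex at position $k+1$, given only that the preceding $m_k$ vertices are those of $\nu'$. By induction, conditionally on the $\tau$'s, the window $(\nu'_{k-m_k+1},\dots,\nu'_{k+1})$ has the same law as under $P$. We call this the *window property*.

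Let $(x'_k,u'_k)$ be the tree solution along $\nu'$, and let $\pi_i=\Pr(m_k=i)$. For $\pi_i>0$, define functions of the real scenario $\nu$ by

$$(x^i_k,u^i_k)=\mathbb E\big[(x'_k,u'_k)\mid m_k=i,\ \nu'_l=\nu_l\text{ for }k-i<l\le k\big].$$

Then $(z_k,u_k)=\sum_i\pi_i(x^i_k,u^i_k)$ has memory $H$ and defines a point of $\mathcal Z$.

Fix $k$, and put $y^i=f^{\nu_{k+1}}(x_k^i,u_k^i)$ and $y=\sum_i\pi_iy^i=f^{\nu_{k+1}}(z_k,u_k)$. Given $m_k=i$ and the preceding $i$ vertices, $\nu'_{k+1}$ is independent of $(x'_k,u'_k)$. Thus $y^i$ is the conditional mean of $x'_{k+1}$ given $m_k=i$ and the last $i+1$ vertices.

Let $E_j$ be conditional expectation under $P$ given the last $\min(j,k+1)$ of the vertices $\nu_1,\dots,\nu_{k+1}$. Put $\Pi_0=E_0$ and $\Pi_j=E_j-E_{j-1}$. These projections are mutually orthogonal for the seminorm given by $\|y\|_P^2=\mathbb E_P|y|_Q^2$, and $y=\sum_{j=0}^{H+1}\Pi_jy$.

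By the window property, given $m_{k+1}$, the last $m_{k+1}$ fictitious vertices are independent of $(m_k,\tau_{k+1})$. Splitting the definition of $z_{k+1}$ according to this pair gives

$$z_{k+1}=\sum_{i,l}\pi_i\Pr(\tau_{k+1}=l)\,E_{\min(i+1,l)}y^i=\sum_l\Pr(\tau_{k+1}=l)E_ly=\sum_{j=0}^{H+1}t_j\Pi_jy. \tag{15}$$

We have $\Pi_jy^i=0$ unless $i\ge j-1$, and these $i$ have total weight at most $S_{j-1}$. The inequalities of Jensen and Cauchy–Schwarz therefore yield

$$\mathbb E|x'_{k+1}|_Q^2\ge\sum_i\pi_i\|y^i\|_P^2=\sum_j\sum_i\pi_i\|\Pi_jy^i\|_P^2\ge\sum_{j=0}^{H+1}\frac{\|\Pi_jy\|_P^2}{S_{j-1}}. \tag{16}$$

For $j\ge1$,

$$S_{j-1}-S_j=\sin\varphi\,\sin((2j-1)\varphi)\le2\varphi\cos((j-1)\varphi)\sin(j\varphi).$$

Hence $\omega(S_{j-1}-S_j)^2\le S_{j-1}(1-S_j)\le S_{j-1}-S_j^2$. After division by $S_{j-1}^2$ this reads $t_j^2+\omega(1-t_j)^2\le1/S_{j-1}$, which also holds for $j=0$. From (15) and (16) we conclude that

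$$\|z_{k+1}\|_P^2+\omega\|y-z_{k+1}\|_P^2\le\mathbb E|x'_{k+1}|_Q^2.$$

This bounds the state costs and penalties in $\mathbb E_PJ$. The expected control and terminal costs are bounded by their fictitious counterparts, by Jensen's inequality and the window property. So $\mathbb E_PJ$ is at most the expected cost of the tree solution along $\nu'$, which is at most $\bar V$. This proves $W^H(x_0)\le V_0(x_0)$.

For the opposite direction, suppose that

$$\mathsf L=\{(x,u)\mid u-Kx\in\mathsf U\},\qquad\mathsf X_N=\mathbb R^{n_x}, \tag{17}$$

with $\mathsf U$ closed and convex. This covers unconstrained problems and, with $K=0$, problems with input constraints only. Let $\Gamma$ bound the gain of the error system

$$e_0=0,\qquad e_{k+1}=(A_{\nu_{k+1}}+B_{\nu_{k+1}}K)e_k+d_{k+1},$$

in the sense that, for all scenarios and all inputs with $d_N=0$,

$$\sum_{k<N}e_k^T(Q+K^TRK)e_k+e_N^TQ_Ne_N\le\Gamma^2\sum_k|d_k|_Q^2. \tag{18}$$

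If (A1) holds and $Q\succ0$, then $\Gamma$ can be chosen independently of $N$, because $\sum\|e_k\|^2\le(1-\rho)^{-2}\sum\|d_k\|^2$.

Given a feasible point of (14), apply $u=u_j+K(x-z_j)$ along each scenario. By (17) this defines a tree solution. Its states are $z_k+e_k$, where $d_{k+1}=f^{\nu_{k+1}}(z_k,u_k)-z_{k+1}$ and $z_N$ is defined by $d_N=0$. Write the penalized path cost as $J_1+\omega J_2$, with $J_2=\sum|d_k|_Q^2$. By the triangle and Cauchy–Schwarz inequalities, the true cost is at most

$$\big(\sqrt{J_1}+\Gamma\sqrt{J_2}\big)^2\le(1+\Gamma^2/\omega)(J_1+\omega J_2)\le(1+\Gamma^2/\omega)\,v_0.$$

We have thus proved our second result.

*Theorem 5.1 (A QCQP with relative error $O(1/H^2)$):* For the costs (1) and arbitrary closed convex constraints, $W^H(x_0)\le V_0(x_0)$ for all $H\ge0$, $N\ge1$ and $x_0$. If (17) and (18) hold, then

$$W^H(x_0)\le V_0(x_0)\le\Big(1+\frac{\pi^2\Gamma^2}{(H+1)^2}\Big)W^H(x_0).$$

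## VI. Optimality of the Exponents in Theorem 4.4

Both constructions below use the Euclidean norm, $A_\nu=0$, $K=0$, $Q=I$ and $R=I$. Hence $\rho=0$ and $\mu=1$.

**The rate in $H$.** Let $T=H+2\le N$ and $a=1/(4T)$. Take a scalar state with $x_0=a$, a control $u=(q,s)$, and the three vertices

$$x^+=q,\qquad x^+=-q,\qquad x^+=a.$$

The constraints are $|x|\le1$, $|q|\le1$ and $1+|q-x|\le s\le2$, with $\mathsf X_N=[-1,1]$ and $Q_N=0$. Then (A2) holds with $D=2$, $M=6$, and the control $(0,2)$ gives (A3) with $\delta=1/2$. The feedback $(q,s)=(x,1)$ shows that $V_0(x_0)\le N(1+2a^2)$.

A feasible point of (3) gives controls $u_j$ with memory $H$ that are feasible and cost at most $v_0$ in every scenario. Suppose that $x_k=a$, and consider the following two continuations of length $T$. Play either the first or the second vertex, then the first vertex $H$ times, and then the third.

The control $q_{k+H+1}$ is the same in both continuations, while

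$$\sum_{l=k}^{k+H+1}|q_l-x_l|\ge|q_{k+H+1}\mp a|.$$

For one of them the right-hand side is at least $a$. Since $s^2\ge1+2|q-x|$, these $T$ stages cost at least $T+2a$, and they end in the state $a$. Repeating the argument gives $v_0\ge N+2a\lfloor N/T\rfloor\ge N+aN/T$. Subtracting the bound on $V_0(x_0)$ proves the following.

*Proposition 6.1 (Sharpness of the rate):* For all $H\ge0$ and $N\ge H+2$ there is a problem with one state, three vertices, linear constraints and quadratic costs, satisfying (A1)–(A4) with absolute constants, for which

$$V^H(x_0)-V_0(x_0)\ge\frac{N}{8(H+2)^2}.$$

**Arbitrary algorithms.** By the sparsification lemma [18], the exponential time hypothesis (ETH) implies that, for some $\sigma>0$, satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $O(2^{\sigma n})$.

Fix $N$. Split the clauses of such a formula into $N$ groups of $\lceil n/N\rceil$, repeating clauses if necessary. An index $\nu\in\{1,\dots,7^{\lceil n/N\rceil}\}$ selects, for each clause of a group, one of the seven satisfying truth patterns of its three literals. A scenario, with $\nu_i$ applied to group $i$, thus assigns a bit to every occurrence of a variable. The formula is satisfiable if and only if some scenario is *consistent*, meaning that all occurrences of each variable get the same bit. Consistency is a homogeneous linear system over $\mathbb F_2$.

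Encode the residual of this system by a binary linear code of polynomial length $d$ and minimum weight at least $d/4$. For example, regard its $n'$ bits as the coefficients of a polynomial, evaluate this on a field with $2^l\in[2n',4n')$ elements, and apply all $\mathbb F_2$-linear functionals to each value. Then $d=4^l$. By linearity the codeword has the form $\sum_i\chi_i(\nu_i)$, with $\chi_i(\nu)\in\mathbb F_2^d$. Let $\Sigma_{i,\nu}$ be the diagonal matrix with entries $(-1)^{\chi_i(\nu)}$.

On $(\mathbb R^d)^{N+1}$, let $O_\nu$ map component $i-1$ to component $i$ by $\Sigma_{i,\nu}$, for $i=1,\dots,N$, and component $N$ to component $0$ by the identity. This matrix is orthogonal. Let $o_i$ be the unit vector with all entries of component $i$ equal to $1/\sqrt d$, and put

$$\psi=\max_{\nu_1,\dots,\nu_N}o_N^TO_{\nu_N}\cdots O_{\nu_1}o_0 .$$

Then $\psi=1$ if the formula is satisfiable, and $-1\le\psi\le1/2$ otherwise.

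Take the state $x=(p,t)$ and the control $u=(q,s)$, with scalars $t,s$. Let $a=1/N$, $x_0=(ao_0,1)$, and

$$p^+=O_\nu q,\qquad t^+=1,\qquad V_N(x)=\tfrac14(t+o_N^Tp)^2.$$

The constraints are $\|x\|\le3$ at all stages, $\|q\|\le1$, and $3+\|q-p\|\le s\le5$. Then (A2) holds with $D=6$, $M=35$, and the control $(0,5)$ gives (A3) with $\delta=1$. We claim that

$$V_0(x_0)=N(10+2a^2)+\tfrac14(1+a\psi)^2. \tag{19}$$

The feedback $(q,s)=(p,3)$ attains this value on the tree. Conversely, follow any tree solution along a scenario attaining $\psi$, and put $Y=\sum_k\|q_k-p_k\|$. By orthogonality, $p_k$ and $q_k$ are within $Y$ of the vector $aO_{\nu_k}\cdots O_{\nu_1}o_0$, which has norm $a$. Compared with (19), the terms $\|p_k\|^2+\|q_k\|^2$ therefore save at most $4aNY=4Y$ in total, and the terminal cost saves at most $Y$. The terms $s_k^2$ add at least $6Y$. This proves (19).

The values for satisfiable and unsatisfiable formulas differ by at least $1/(4N)$. With $N=\lfloor(10\varepsilon)^{-1/2}\rfloor$, an approximation of $V_0(x_0)$ to within $\varepsilon N$ separates the two cases. For fixed $N$, the instance has rational data and is constructed in time $7^{\lceil n/N\rceil}\mathrm{poly}(n)=O(2^{3n/N})$. An algorithm whose time is polynomial of degree $\alpha\ge1$ in the input length would thus decide satisfiability in time $O(2^{3\alpha n/N})$. Under ETH this forces $\alpha>\sigma N/3$, which gives our last result.

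*Theorem 6.2 (Optimality of the exponent):* Assume ETH. There is $c>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no deterministic algorithm approximates $V_0(x_0)$ to within $\varepsilon N$ in time $O(\mathcal I^{\,c/\sqrt\varepsilon})$, where $\mathcal I$ is the input length. This holds for problems with costs (1) and second-order cone constraints that satisfy (A1)–(A4) with absolute constants.

## VII. Conclusion

The scenario tree of closed-loop min–max MPC can be replaced by a graph that remembers $H$ vertices. Under (A1)–(A4), and for $H$ above a threshold independent of the horizon, the resulting convex program keeps all hard constraints and loses $O(1/H^2)$ per stage (Theorem 4.4). This rate is sharp, and under ETH the resulting size exponent has optimal order for general convex constraints. For quadratic costs under (17) and (18), a QCQP on the same graph determines the value up to the factor $1+\pi^2\Gamma^2/(H+1)^2$ (Theorem 5.1). It remains open whether Theorem 6.2 holds with linear constraints only, and how far the constant in (13) can be reduced.

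## References

[1] M. Diehl, "Formulation of closed-loop min–max MPC as a quadratically constrained quadratic program," *IEEE Trans. Autom. Control*, vol. 52, no. 2, pp. 339–343, 2007.

[2] H. Witsenhausen, "A minimax control problem for sampled linear systems," *IEEE Trans. Autom. Control*, vol. 13, pp. 5–21, 1968.

[3] J. H. Lee and Z. Yu, "Worst-case formulations of model predictive control for systems with bounded parameters," *Automatica*, vol. 33, pp. 763–781, 1997.

[4] P. O. M. Scokaert and D. Q. Mayne, "Min-max feedback model predictive control for constrained linear systems," *IEEE Trans. Autom. Control*, vol. 43, pp. 1136–1142, 1998.

[5] E. Kerrigan and J. Maciejowski, "Feedback min-max model predictive control using a single linear program: Robust stability and the explicit solution," *Int. J. Robust Nonlinear Control*, vol. 14, pp. 395–413, 2004.

[6] P. Goulart, E. Kerrigan, and J. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, vol. 42, pp. 523–533, 2006.

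[7] W. Langson, I. Chryssochoos, S. Raković, and D. Q. Mayne, "Robust model predictive control using tubes," *Automatica*, vol. 40, pp. 125–133, 2004.

[8] J. Hanema, M. Lazar, and R. Tóth, "Heterogeneously parameterized tube model predictive control for LPV systems," arXiv:1910.08449.

[9] S. Subramanian, S. Lucia, R. Paulen, and S. Engell, "Tube-enhanced multi-stage MPC for flexible robust control of constrained linear systems with additive and parametric uncertainties," arXiv:2012.14848.

[10] A. Georghiou, A. Tsoukalas, and W. Wiesemann, "Robust dual dynamic programming," *Oper. Res.*, vol. 67, pp. 813–830, 2019.

[11] S. Zhang and X. A. Sun, "On distributionally robust multistage convex optimization: New algorithms and complexity analysis," arXiv:2010.06759.

[12] V. Guigues, A. Juditsky, and A. Nemirovski, "Constant depth decision rules for multistage optimization under uncertainty," arXiv:2005.13387.

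[13] A. A. Ahmadi, R. Jungers, P. Parrilo, and M. Roozbehani, "Joint spectral radius and path-complete graph Lyapunov functions," *SIAM J. Control Optim.*, vol. 52, pp. 687–717, 2014.

[14] L. Ninite, A. Banse, G. O. Berger, and R. M. Jungers, "A path-complete approach for optimal control of switched systems," arXiv:2602.04310. See also the extension arXiv:2607.15055.

[15] H. Cycon, R. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Berlin: Springer, 1987.

[16] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, pp. 324–353, 1974.

[17] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.

[18] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, pp. 512–530, 2001.
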